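# Echo-Adaptive Probing and the Near-Capacity Reliability of Monostatic-Uplink ISAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the rate backoff needed for a small error exponent $E$ in a monostatic-uplink integrated sensing and communication (ISAC) system, where the base station adapts its probing signal to the echoes and the user has no feedback. Alphabets are finite, transition probabilities are positive, and distortion is constrained in expectation. We assume that a supporting line of the capacity-distortion curve at the operating point is positive at minimum distortion, and that changing the probe could improve the user's channel. Then $K$ adaptations at fixed times give backoff $\Theta(E^{1-2^{-K-1}})$. With unlimited adaptation, the backoff is $\Theta(E\log\log(1/E))$ whenever only one probe attains the supporting line. It equals $E\log_2\log(1/E)+O(E)$ at minimum distortion if the best sensing probe is unique. It drops to $\Theta(E)$ if the user also has feedback, or if the operating point time-shares two modes that satisfy a distinguishability condition.

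## I. Introduction

The capacity-distortion (C-D) function describes the first-order trade-off between communication and state estimation in ISAC [1]–[3]. Li, Andrei, Mönich and Boche [1] model the monostatic uplink as a multiple access channel and obtain its C-D region. One encoder is the user equipment (UE), which has a message and no feedback. The other is the radar of the base station (BS), which has feedback and no message. The region is attained without using this feedback. We ask what the feedback is worth for the reliability of the uplink.

Receiver actions are studied for capacity in [4], [5] and for hypothesis testing in [6]. Error exponents that vanish linearly at capacity are known when feedback reaches the sender and the transmission time is random [7]–[10]. At fixed blocklength and without cost constraints, the sphere-packing bound holds even with feedback [11], [12]. On positive channels, an exponent $E$ then costs a backoff of order $\sqrt E$. These results do not cover a fixed blocklength with an adaptive receiver, an expected cost, and a sender who learns nothing.

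In this paper, we show that the echo can reduce the backoff from order $\sqrt E$ to nearly $E$. Under the two conditions of Section III, a factor of order $\log\log(1/E)$ remains when a single probe is optimal. The converse holds for all codes and all probing rules. When two distinguishable modes are time-shared, a message-dependent hopping pattern removes the factor.

Several ingredients are borrowed. Spending a resource on rare events under an expected constraint is standard; see [13]. Verification phases go back to [14], and signaling an error by an atypical block to [15]. Our block schedule is the time reversal of the one used for batched bandits [16]. The converse starts from the fact that good codes have nearly capacity-achieving output statistics [17].

*Notations:* Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $\mathrm{KL}$ is relative entropy. Terms $o(\cdot)$ refer to $n\to\infty$. Orders in $E$ refer to $E\downarrow0$ after $n\to\infty$, with the channel and distortion level fixed. Block lengths are rounded to integers.

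## II. Channel Model

We use the monostatic-uplink model of [1] with finite alphabets, writing $X=X_1$ for the UE input and $A=X_2$ for the probe. The UE maps a uniform message $M\in\mathcal M$ to $X^n$. The BS chooses $A_i$ as a function of $Y^{i-1}$, and at time $n$ it outputs $\hat M$ and $\hat S^n$. The states are i.i.d., and the distortion measure $d$ is finite and nonnegative. Assume

$$W_a(y|x)=\sum_sP_S(s)P_{Y|XAS}(y|x,a,s)>0$$

for all $x,a,y$, and put

$$B=\max_{a,x,x',y}\log\frac{W_a(y|x)}{W_a(y|x')}.$$

Let $P_e=\Pr(\hat M\ne M)$. A code sequence achieves $(R,E,D)$ if

$$\liminf\frac{\log|\mathcal M|}{n}\ge R,\qquad \liminf\frac{-\log P_e}{n}\ge E,\qquad \limsup\frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)\le D.$$

Let $c(x,a)$ be the expected distortion of the optimal estimate of $S$ from $(x,a,Y)$, and let $D_0=\min c(x,a)$. Because $S_i-(X_i,A_i,Y_i)-(M,Y^n)$ is a Markov chain, every code has distortion at least $\frac1n\sum_i\mathbb E\,c(X_i,A_i)$. Re-encoding $\hat M$ attains this value to within $P_e\max d$.

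A *mode* $(P,a)$ consists of an input law and a probe. It has mutual information $I(P,a)$ and mean cost $c(P,a)$. A *design* is a finite mixture of modes with weights $\tau_j>0$. With time sharing made explicit, the C-D function of [1] is

$$C(D)=\max\Big\{\sum_j\tau_jI(P_j,a_j):\ \sum_j\tau_jc(P_j,a_j)\le D\Big\}.$$

For fixed $D\ge D_0$, define the backoff

$$\Delta(E)=C(D)-\sup\{R:(R,E,D)\text{ is achievable}\}.$$

We write $\Delta_{\rm fb}(E)$ when the UE also observes $Y^{i-1}$. We write $\Delta_K(E)$ when the code fixes $K$ *look times* in advance and $A_i$ depends only on the outputs up to the last look time before $i$. Thus $K=0$ is open-loop probing.

## III. Main Results

Fix $\lambda\ge0$ such that $C(D')\le C(D)+\lambda(D'-D)$ for all $D'\ge D_0$. Define

$$\pi(x,a)=C(D)+\lambda\big(c(x,a)-D\big),\qquad g_a=\min_P\{\pi(P,a)-I(P,a)\}\ge0,$$

where $\pi(P,a)$ is the mean of $\pi(\cdot,a)$ under $P$. Every mode of an optimal design has $I(P,a)=\pi(P,a)$, since the average of $\pi-I$ over that design is at most zero. All three theorems assume the following conditions.

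- **(C1)** $\pi_0:=\min\pi(x,a)=C(D)-\lambda(D-D_0)>0$.
- **(C2)** Some optimal design contains a mode $(P,a)$ such that $I(P,b)>I(P,a)$ for another probe $b$.

Condition (C1) fails only if $C(D_0)=0$ and $C$ is linear on $[D_0,D]$. Condition (C2) holds, for example, when silencing the radar helps the UE.

**Theorem 1.** *Under (C1) and (C2),*

$$\Delta(E)\le E\log_2\log(1/E)+O(E).$$

*Suppose also that only one probe $a^*$ has $g_{a^*}=0$. With $g=\min_{a\ne a^*}g_a$ and $\theta=\min\{1,g/(2B)\}$,*

$$\Delta(E)\ge\theta E\log_2\log(1/E)-O(E).$$

**Corollary 1.** *Let $D=D_0$. Suppose that $C(D_0)>0$, that (C2) holds, and that all pairs with $c(x,a)=D_0$ use the same probe $a^*$. Then*

$$\Delta(E)=E\log_2\log(1/E)+O(E).\tag{1}$$

*Proof.* Restrict $W_{a^*}$ to the inputs of cost $D_0$, and let $Q$ be its capacity-achieving output law. Then $\mathrm{KL}(W_{a^*}(\cdot|x)\|Q)$ is at most $C(D_0)$ on these inputs and at most $B$ on the others. Also, $I\le B$ for every mode. Choose $\lambda$ so that $\lambda(c-D_0)\ge3B$ whenever $c>D_0$. Then $I\le\pi$ for every mode, so $\lambda$ is a supporting slope. Moreover, $\pi_0=C(D_0)$ and $g\ge2B$. ∎

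**Theorem 2.** *Assume (C1) and (C2).*

*(a) $\Delta_{\rm fb}(E)=\Theta(E)$.*

*(b) Suppose that the design in (C2) contains two modes with $I(P_1,a_1)>I(P_2,a_2)$, and that either $P_1=P_2$ or $P_1W_{a_1}\ne P_2W_{a_1}$. Then $\Delta(E)=\Theta(E)$.*

The either-or condition is automatic when $W_{a_1}$ has linearly independent rows, and hence for a binary UE input.

**Theorem 3.** *Under (C1) and (C2), for every fixed $K\ge0$,*

$$\Delta_K(E)=\Theta\big(E^{1-2^{-K-1}}\big).$$

The scheme verifies its tentative decisions at checkpoints and switches to probe $b$ after a failure. In a block of length $nt$, noise of probability $e^{-nE}$ can destroy about $n\sqrt{Et}$ nats. A remaining time of that order suffices to recover them. Iterating $t\mapsto\sqrt{Et}$ reaches order $E$ after about $\log_2\log(1/E)$ steps, and each verification costs $nE$ nats. The converse shows that, with a single optimal probe, a cost of this order must be paid at every one of these scales.

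*Remark 1.* The constant in (1) does not depend on the channel. For $0<g<2B$, we determine only the order. When several probes have $g_a=0$ and Theorem 2(b) does not apply, our bounds leave the order between $E$ and $E\log\log(1/E)$.

## IV. Examples and Applications

### A. Binary Uplink with Radar Interference

Let $Y=X\oplus N\oplus AS$, where $X,A\in\{0,1\}$, $S\sim\mathrm{Bern}(p)$, $N\sim\mathrm{Bern}(q)$ and $0<q<p<1/2$. Under Hamming distortion, $c(x,0)=p$ and $c(x,1)=q$. Both probes give binary symmetric channels, and $C$ is linear and positive on $[q,p]$. Three regimes occur on this one curve:

| Distortion | Backoff $\Delta(E)$ |
|---|---|
| $D=q$ | $E\log_2\log(1/E)+O(E)$ |
| $q<D<p$ | $\Theta(E)$ |
| $D\ge p$ | $\Theta(\sqrt E)$ |

The first two rows follow from Corollary 1 and Theorem 2(b). In the last row, the BS can stay silent and simulate any probing rule by adding noise. The classical bounds for the binary symmetric channel [18] therefore apply. For $q\le D<p$, zero, one and two looks give backoffs of order $E^{1/2}$, $E^{3/4}$ and $E^{7/8}$.

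### B. Input-Dependent Noise

Now let $N\sim\mathrm{Bern}(q_x)$ when $X=x$, with $0<q_0<q_1<p$. Then $c(x,1)=q_x$. The function $\psi(z)=I(\mathrm{Bern}(z),1)$ is strictly concave. For $0<z\le1/3$, take

$$D=q_0+z(q_1-q_0),\qquad \lambda=\psi'(z)/(q_1-q_0).$$

Fix $p$ and $q_0$. If $q_1-q_0$ is small enough, then $\lambda(p-q_1)\ge3B$ for all these $z$. Hence $C(D)=\psi(z)$, $g\ge2B$ and $\pi_0=\psi(z)-z\psi'(z)>0$. Silencing the radar strictly increases the mutual information, so (C2) holds. Thus (1) holds on a whole interval of distortions.

## V. Proof of Achievability

Fix the design, the mode $(P,a)$ and the probe $b$ from (C2). Write $I=I(P,a)\ge\pi_0>0$.

A *check* is a random code of length $n\ell$. The UE holds a key $\nu\in[\lceil e^{nE}\rceil]$ and a uniform payload $U$ of $nu-o(n)$ nats. The BS holds a key $\hat\nu$ and finally accepts or rejects. We require two properties, on average over the code and uniformly in the keys.

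- **(P1)** If $\hat\nu=\nu$, each position is operated in a mode of the design, with a fixed number of positions per mode. The BS accepts and recovers $U$ with probability tending to one.
- **(P2)** If $\hat\nu\ne\nu$, the BS accepts with probability at most $e^{-nE+o(n)}$.

The *loss* of a check is the total mutual information of its positions, divided by $n$, minus $u$.

**Lemma 1.** *There is a constant $L_0$ such that, for every $E>0$, checks with $\ell\le L_0E$ exist with (i) loss $E$ and a constant probe; (ii) loss zero if the UE has feedback; (iii) loss zero under the hypothesis of Theorem 2(b).*

*Proof.* (i) Take $\ell=E/I$ and $u=0$. Draw a word $x(\nu)$ i.i.d. from $P$ for each key. The BS uses probe $a$ and accepts if

$$\sum_i\log\frac{W_a(Y_i|x_i(\hat\nu))}{PW_a(Y_i)}\ge nE-n^{2/3}.$$

Chebyshev's inequality gives (P1), and Markov's inequality gives (P2).

(ii) With feedback, the UE can compute $\hat\nu$. If $\hat\nu=\nu$, it sends $U$ with an i.i.d. $P$ codebook, so that $u=\ell I$. Otherwise it repeats a letter $x_0$ with $W_a(\cdot|x_0)\ne PW_a$, which exists because $I>0$. The BS accepts if the output type lies in a small fixed neighborhood of $PW_a$. False acceptance has probability at most $e^{-\beta n\ell+o(n)}$ for a constant $\beta>0$. Take $\ell=E/\beta$.

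(iii) Write $I_j=I(P_j,a_j)$ and $\mu_j=P_jW_{a_j}$. Group the positions into $m=n\ell/2$ pairs. Independently for each key, generate:

- one fair coin per pair, which sets the order of the two modes in that pair;
- for $j=1,2$, a codebook of $\lfloor e^{mI_j-n^{2/3}}\rfloor$ words of length $m$, i.i.d. from $P_j$.

The UE interleaves its two payload words according to the coins of $\nu$. The BS probes according to the coins of $\hat\nu$. For these probes, let $p_\nu$ be the output law under key $\nu$ and uniform payload. Let $\mu$ be the product law with factor $\mu_j$ wherever $\hat\nu$ prescribes mode $j$. We claim that, for some $\beta>0$ independent of $E$, all $\nu\ne\hat\nu$ and all large $n$,

$$\mathbb E\sum_y\min\{p_\nu(y),\mu(y)\}\le e^{-\beta m}.\tag{2}$$

The sum is at most $p_\nu(\mathcal S^c)+\mu(\mathcal S)$ for any set $\mathcal S$. Consider the $m$ positions where $\nu$ prescribes mode 2. The BS modes $F_i$ at these positions are i.i.d. uniform on $\{1,2\}$.

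If $P_2W_{a_1}\ne\mu_1$, the pairs $(F_i,Y_i)$ have two different i.i.d. laws under the averaged $p_\nu$ and $\mu$. A test on their type gives (2).

If $P_1=P_2$, put $\epsilon=(I_1-I_2)/4$. Let $\mathcal S$ be the event that some word $x$ in the second codebook of $\nu$ satisfies

$$\sum_{i=1}^m\log\frac{W_{a_{F_i}}(Y_i|x_i)}{\mu_{F_i}(Y_i)}\ge m(I_2+\epsilon).$$

Markov's inequality and the union bound give $\mu(\mathcal S)\le e^{-m\epsilon}$. For the transmitted word, the summands are bounded and i.i.d. with mean $I_2+2\epsilon$. Hoeffding's inequality completes the proof of (2).

The BS accepts if $p_{\nu'}(Y)\le\mu(Y)$ for every $\nu'\ne\hat\nu$. By (2), a wrong key is accepted with probability at most $e^{-\beta m}$. If $\nu=\hat\nu$, averaging over the codebooks of this key gives $Y\sim\mu$, and the test does not involve those codebooks. The rejection probability is then at most $e^{nE-\beta m}$. Take $\ell=4E/\beta$. The payload is recovered by the usual random coding argument. ∎

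### A. Codebook Generation

We use Gallager's bound [18, Sec. 5.6] in the following form. Suppose a word with independent letters of laws $P_i$ is sent over channels $W_i$, and each of $N$ competitors has the same law and is independent of it. For $0\le\rho\le1$, the probability that some competitor is at least as likely is at most $N^\rho\exp(-\sum_iE_0(\rho;P_i,W_i))$, where

$$E_0(\rho;P,W)=-\log\sum_y\Big(\sum_xP(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}.$$

By Taylor's theorem, there is $v>0$ such that $E_0(\rho;P',W_{a'})\ge\rho I(P',a')-v\rho^2$ for all modes of the design and for $(P,b)$. Let $3\sigma=\min\{I,\ I(P,b)-I\}$. Choose $L\ge1$ with $\sigma L\ge v+1$ and $\sigma L^2\ge L_0B$. For $E<L^{-2}$, set

$$t_k=(L^2E)^{1-2^{1-k}},\qquad\text{so that}\quad t_1=1,\quad t_{k+1}=L\sqrt{Et_k},\quad t_k\ge L^2E.$$

Let $0\le K\le\lceil\log_2\log(1/E)\rceil$. There are $K+2$ blocks, and a check follows each of the first $K$. Block $k\ge2$ has length $nt_k$ and mode $(P,a)$. These blocks and the checks occupy a fraction of the time that vanishes as $E\downarrow0$. Block 1 fills the rest, with its modes chosen so that the overall proportions are those of the design.

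For $k\le K+1$, let $nr_k$ be the total mutual information of block $k$, and let $V_k$ take $\lfloor e^{nr_k-n^{2/3}}\rfloor$ values. Let $U_k$ be the payload of check $k$. The message consists of $M_1=V_1$ and $M_k=(U_{k-1},V_k)$ for $2\le k\le K+1$. Set $r_{K+2}=0$ and let $M_{K+2}$ be constant. Generate independently:

- for each block $k$ and each value of $M^k=(M_1,\dots,M_k)$, a word with independent letters drawn according to the modes of that block;
- for each check $k$, its code and a uniformly random map $\phi_k$ from the values of $M^k$ to keys.

### B. Encoding

In block $k$, the UE sends the word indexed by $M^k$. In check $k$, it uses key $\phi_k(M^k)$ and payload $U_k$.

### C. Decoding

Until a check rejects, the BS uses the scheduled probes. After block $k\le K$, it decodes $V_k$ by maximum likelihood (ML) given its earlier decisions. It then runs check $k$ with key $\phi_k(\hat M^k)$. After the first rejection, it uses probe $b$ until time $n$.

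Let $k$ be the first rejecting check, or $k=K+1$ if there is none. At time $n$, the BS keeps $\hat M^{k-1}$ and decodes $(M_k,\dots,M_{K+1})$ by ML from blocks $k,\dots,K+2$. This last step ignores the outputs of the checks.

### D. Analysis

When check $k$ starts, $\phi_k$ is independent of $(M^k,\hat M^k)$, and the code and payload of the check are independent of both keys. By (P2), the probability that some check accepts a wrong prefix is at most $K(e^{-nE}+e^{-nE+o(n)})$.

Otherwise the retained prefix is correct. For each fixed $k$, the probability that this $k$ occurs and the final ML step fails is at most the failure probability in a nonadaptive experiment. In that experiment, the true $M^{k-1}$ is given and the probes belonging to this $k$ are fixed in advance.

Consider the competitors that first differ from the message at index $j\ge k$. There are at most $\exp(n\sum_{i=j}^{K+1}(r_i+u))$ of them. Their words in blocks $j,\dots,K+2$ are independent of the transmitted words.

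Take $\rho=\sqrt{E/t_j}\le1/L\le\sigma/v$, and let $nG_i$ be the sum of $E_0$ over block $i$. Then

$$G_j\ge\rho r_j-v\rho^2t_j,\qquad G_i\ge\rho(r_i+2\sigma t_i)\quad(i>j).$$

The second bound holds because each later block either uses probe $b$ or carries no new data. Since $u\le L_0BE\le\sigma t_i$, Gallager's bound gives an exponent of at least

$$-v\rho^2t_j+\rho\sum_{i=j+1}^{K+2}(2\sigma t_i-u)\ \ge\ -v\rho^2t_j+\sigma\rho t_{j+1}\ =\ (\sigma L-v)E\ \ge\ E.$$

Hence the ensemble error probability is at most $e^{-nE+o(n)}$.

With probability tending to one, all tentative decisions are correct and all checks accept. The ensemble distortion is therefore at most $D+\epsilon_n$ for some positive $\epsilon_n\to0$. By Markov's inequality, some code has distortion at most $(1+1/n)(D+\epsilon_n)$ and error probability at most $n^2$ times the ensemble average.

The rate tends to

$$C(D)-It_{K+2}-K\cdot(\text{loss of one check}).$$

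For fixed $K$, Lemma 1(i) gives the upper bound in Theorem 3, with the look times at the ends of the checks. For $K=\lceil\log_2\log(1/E)\rceil$, we have $t_{K+2}\le eL^2E$. The three parts of Lemma 1 then give the upper bounds in Theorems 1, 2(a) and 2(b). ∎

## VI. Proof of Converse

Fix a code sequence achieving $(R,E,D)$ with $E>0$. Let $Q_a$ be the output law of a minimizer in the definition of $g_a$. The Kuhn–Tucker conditions give

$$\delta(x,a):=\mathrm{KL}(W_a(\cdot|x)\|Q_a)\le\pi(x,a)-g_a.\tag{3}$$

Since $Q_a$ is a mixture of the rows of $W_a$, we have $|\log(W_a/Q_a)|\le B$. The distortion constraint gives

$$\sum_i\mathbb E\,\pi(X_i,A_i)\le nC(D)+o(n).\tag{4}$$

### A. The Linear Bound

In this subsection only, the UE may have feedback. Let $s<\min\{1,E/B\}$. A receiver can stop at time $n(1-s)$ and simulate the remaining outputs, using its probing rule and a fixed UE letter. This multiplies the probability of each path by at most $e^{nsB}$, so its error probability still vanishes. By Fano's inequality, (3) and (4),

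$$nR-o(n)\le\sum_{i\le n(1-s)}\mathbb E\,\pi(X_i,A_i)\le nC(D)-ns\pi_0+o(n).$$

Thus $\Delta(E)\ge\Delta_{\rm fb}(E)\ge\pi_0E/B$ for $E\le B$. This completes the proof of Theorem 2.

### B. The Loss in a Window

For an interval $J\subseteq[n]$, let $H$ be the outputs before $J$. Let $X$ and $Y$ be the inputs and outputs in $J$. Define

$$\Gamma=\log\frac{P(Y|H)}{\prod_{i\in J}Q_{A_i}(Y_i)},\qquad \Lambda_J=\Gamma^++\sum_{i\in J}\big(\pi(X_i,A_i)-\delta(X_i,A_i)\big)\ge0.$$

**Lemma 2.** *For a fixed number of disjoint intervals, $\sum_J\mathbb E\Lambda_J\le n(C(D)-R)+o(n)$.*

*Proof.* The denominator in $\Gamma$ is a probability law in $Y$ for each $H$. Hence $\Pr(\Gamma\le-z)\le e^{-z}$ and $\mathbb E\Gamma^+\le\mathbb E\Gamma+1$. Also, $I(M;Y|H)=\sum_{i\in J}\mathbb E\,\delta(X_i,A_i)-\mathbb E\Gamma$. Therefore

$$\mathbb E\Lambda_J\le\sum_{i\in J}\mathbb E\,\pi(X_i,A_i)-I(M;Y|H)+1.$$

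Complete the intervals to a partition of $[n]$, sum, and apply (4) and Fano's inequality. ∎

Put $\alpha=(4+\log|\mathcal Y|)/\pi_0$ and $\kappa=2e^B$. For $s,t>0$ with $s+t\le1$, let

$$J(s,t)=\{i:\ n(1-s-t)<i\le n(1-s)\}.$$

**Lemma 3.** *Let $J=J(s,t)$, $0<\gamma\le s$ and $\eta=\alpha s/t\le1$. The following statements hold along any subsequence of blocklengths.*

*(a) If the probes in $J$ are functions of $H$ and $\kappa\eta\sqrt t<\sqrt E$, then $\liminf\mathbb E\Lambda_J/n\ge\gamma$.*

*(b) If only $a^*$ has $g_{a^*}=0$ and $\sqrt\gamma+\kappa\eta\sqrt t<\sqrt E$, then $\liminf\mathbb E\Lambda_J/n\ge\theta\gamma$.*

The difficulty in (b) is that the BS may notice a degraded channel and switch probes. We therefore degrade the outputs and then resample them, so that they have exactly their usual law.

*Proof.* Set $\theta=1$ in case (a). If the conclusion fails, Markov's inequality gives a further subsequence and $p_0>0$ such that $\mathcal G_0=\{\Lambda_J\le n\theta\gamma\}$ has probability at least $p_0$.

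*Step 1: a nonadaptive observation.* Let $a_i^\circ=A_i$ in case (a) and $a_i^\circ=a^*$ in case (b). Put $\mathcal O=\{i\in J:A_i\ne a_i^\circ\}$. Given $H$, write $W$ and $Q$ for the products of $W_{a_i^\circ}$ and $Q_{a_i^\circ}$ over $J$.

Set $Z_i=Y_i$ for $i\notin\mathcal O$. For $i\in\mathcal O$, let $Z_i$ be a fresh sample from $W_{a^*}(\cdot|X_i)$. Given $(M,H)$, the pair $(Z,Y)$ has law $W(z|x)\Phi(y|z,x,h)$, where

$$\Phi(y|z,x,h)=\prod_{i\notin\mathcal O}\mathbf 1\{y_i=z_i\}\prod_{i\in\mathcal O}W_{a_i}(y_i|x_i).$$

Here $a_i$ and $\mathcal O$ are computed from $(h,y)$. By causality, $\Phi$ is a probability law in $y$.

On $\mathcal G_0$, (3) and the definition of $\theta$ give $\Gamma^++2B|\mathcal O|\le n\gamma$. Since $0\le\delta\le B$, we also have on $\mathcal G_0$

$$\sum_{i\in J}\delta(X_i,a_i^\circ)\ge|J|\pi_0-2n\gamma.\tag{5}$$

Whenever $(h,y)$ satisfies $\Gamma+2B|\mathcal O|\le n\gamma$,

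$$P(y,z|h)\le e^{n\gamma}Q(z)\Phi(y|z,x,h)\quad\text{for all }x,z.\tag{6}$$

Indeed, both sides vanish unless $y$ and $z$ agree outside $\mathcal O$. If they agree, then

$$P(y,z|h)\le P(y|h)\prod_{i\in\mathcal O}e^BQ_{a^*}(z_i)=e^{\Gamma+B|\mathcal O|}Q(z)\prod_{i\in\mathcal O}Q_{a_i}(y_i),$$

and $Q_{a_i}(y_i)\le e^BW_{a_i}(y_i|x_i)$.

*Step 2: degradation.* Obtain $\tilde Z$ from $Z$ by independently replacing each letter, with probability $\eta$, by a sample from $Q_{a_i^\circ}$. Call this kernel $T$. It satisfies

$$Q(z)T(\tilde z|z)=Q(\tilde z)T(z|\tilde z).\tag{7}$$

Put $\tilde W=WT$ and $f=P(\tilde Z|H)/Q(\tilde Z)$. Since $P(M|H,Y,Z)\le1$, (6) implies $P(M|H)\le e^{n\gamma}Q(Z)/W(Z|X)$ on $\mathcal G_0$. Hence, on $\mathcal G_0$,

$$\log P(M|H,\tilde Z)\le n\gamma+\Sigma-\log f,\qquad \Sigma=\log\frac{\tilde W(\tilde Z|X)}{Q(\tilde Z)}-\log\frac{W(Z|X)}{Q(Z)}.$$

Given $(M,H)$, $\Sigma$ is a sum of bounded independent terms. By convexity of relative entropy, its mean is at most $-\eta\sum_i\delta(X_i,a_i^\circ)$.

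Let $\mathcal G\subseteq\mathcal G_0$ require also that $\Sigma$ exceed its conditional mean by at most $n^{2/3}$ and that $\log f\ge-n^{2/3}$. Then $\Pr(\mathcal G)\ge p_0-o(1)$. By (5), on $\mathcal G$,

$$\log P(M|H,\tilde Z)\le n(3\gamma-\eta t\pi_0)+o(n)\le-ns\log|\mathcal Y|-ns+o(n).$$

Let $\mathcal L$ be any list of at most $|\mathcal Y|^{ns+1}$ messages that is conditionally independent of $M$ given $(H,\tilde Z)$. Summing the last bound over the list gives

$$\Pr(\mathcal G,\ M\in\mathcal L)\to0.\tag{8}$$

We apply this to the set $\mathcal L(h,y)$ of decoder outputs over all continuations of $(h,y)$. It has the required size, and $M\notin\mathcal L(H,Y)$ forces an error.

*Step 3: change of measure.* For $0\le\eta'\le\min\{1,2\eta\}$, let $\mathbb P_{\eta'}$ be the law of $(M,H,Z,Y)$ in which each factor of $W$ is replaced by $(1-\eta')W_{a_i^\circ}+\eta'Q_{a_i^\circ}$, while $P(m,h)$ and $\Phi$ are unchanged. Thus $\mathbb P_0$ is the true law.

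Under $\mathbb P_{\eta'}$ and given $(M,H)$, the log-likelihood ratio to $\mathbb P_0$ is a sum of $|J|$ independent terms. Each has absolute value at most $\kappa\eta$. Each has mean at most $\kappa^2\eta^2$, because $\mathrm{KL}\le\chi^2$. For $\zeta>0$, Hoeffding's inequality shows that the sum exceeds $|J|\kappa^2\eta^2+2\kappa\eta\sqrt{|J|n\zeta}$ with probability at most $e^{-2n\zeta}$. Consequently,

$$\mathbb P_{\eta'}\big(M\notin\mathcal L(H,Y)\big)\ge e^{-n\zeta-o(n)}\quad\Longrightarrow\quad\sqrt E\le\sqrt\zeta+\kappa\eta\sqrt t.\tag{9}$$

In case (a), the law of $(M,H,Y)$ under $\mathbb P_\eta$ is that of $(M,H,\tilde Z)$. By (8), the premise of (9) holds for every $\zeta>0$. This contradicts the hypothesis of (a).

*Step 4: resampling.* In case (b), draw $(M',Y',Z')$ as a conditionally independent copy of $(M,Y,Z)$ given $(H,\tilde Z)$. Let $\mathcal G'$ be the event $\mathcal G$ for this copy. By Jensen's inequality,

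$$\Pr(\mathcal G\cap\mathcal G')=\mathbb E\big[\Pr(\mathcal G|H,\tilde Z)^2\big]\ge p_0^2-o(1).$$

Then (8) gives

$$\Pr\big(\mathcal G',\ M\notin\mathcal L(H,Y')\big)\ge p_0^2-o(1).\tag{10}$$

Compare the law of $(M,H,\tilde Z,Z',Y')$ with the reference law

$$P(m,h)\,\tilde W(\tilde z|x)\,T(z'|\tilde z)\,\Phi(y'|z',x,h),$$

where $x$ is the word of $m$ in $J$. The $(m,h,z',y')$-marginal of the reference law is $\mathbb P_{\eta'}$ with $\eta'=1-(1-\eta)^2$. By Bayes' rule and (7), the likelihood ratio of the actual law to the reference law is

$$\frac{P(y',z'|h,\tilde z)}{T(z'|\tilde z)\Phi(y'|z',x,h)}=\frac{P(y',z'|h)}{f\,Q(z')\Phi(y'|z',x,h)}.$$

On $\mathcal G'$, this is at most $e^{n\gamma+n^{2/3}}$, because (6) holds for every $x$. So (10) gives the premise of (9) with $\zeta=\gamma$. This contradicts the hypothesis of (b). ∎

### C. Counting the Windows

Fix $L'>\max\{1,\alpha,\kappa^2\alpha^2\}$.

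For Theorem 1, define

$$s_1=E,\qquad t_j=L'4^js_j^2/E,\qquad s_{j+1}=s_j+t_j,\qquad \gamma_j=(1-2^{-j})^2E.$$

Then $\gamma_j\le s_j$, $\eta_j=\alpha s_j/t_j\le1$ and $\kappa\eta_j\sqrt{t_j}<2^{-j}\sqrt E$. Lemma 3(b) therefore applies to each of the disjoint windows $J(s_j,t_j)$ with $s_{j+1}\le1$.

From $s_{j+1}/E\le2L'4^j(s_j/E)^2$, we obtain

$$2^{-j}\log(s_j/E)\le c_0:=\sum_{i\ge1}2^{-i-1}\log(2L'4^i).$$

Hence the first $j^*=\lfloor\log_2(\log(1/E)/c_0)\rfloor-1$ windows fit in $[n]$. By Lemma 2,

$$C(D)-R\ge\theta\sum_{j\le j^*}\gamma_j\ge\theta E(j^*-2).$$

This proves the lower bound of Theorem 1.

For Theorem 3, take any $\gamma>\max\{C(D)-R,E\}$ and define instead

$$s_1=\gamma,\qquad t_j=L's_j^2/E,\qquad s_{j+1}=s_j+t_j.$$

Again $\eta_j\le1$, and now $\kappa\eta_j\sqrt{t_j}<\sqrt E$. Suppose that $s_{K+2}\le1$. Then one of the first $K+1$ windows contains no look time along a subsequence, so its probes are functions of $H$. Lemma 3(a) then contradicts Lemma 2. Hence $s_{K+2}>1$.

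Since $2L's_{j+1}/E\le(2L's_j/E)^2$, it follows that $(2L'\gamma/E)^{2^{K+1}}>1/E$. Letting $\gamma$ decrease to its lower limit gives

$$\max\{C(D)-R,\ E\}\ge\frac{E^{1-2^{-K-1}}}{2L'}.$$

For small $E$ the right side exceeds $E$, which proves the lower bound of Theorem 3. ∎

## VII. Conclusion

The echo link of the monostatic uplink leaves the C-D function unchanged, but under (C1) and (C2) it changes the order of the backoff needed for reliability. With a single optimal probe, the lack of feedback to the UE costs a factor of order $\log\log(1/E)$. With two distinguishable modes, hopping removes this factor. The leading constant for $0<g<2B$ and the extension to Gaussian channels remain open.
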